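# Volumetric locking and the upper bound property of the node-based smoothed finite element method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-based smoothed finite element method (NS-FEM) is valued for two observed properties: it resists volumetric locking, and it overestimates the exact strain energy. We prove both for the unstabilized method in planar linear elasticity, on sufficiently fine uniform refinements of an arbitrary triangulation. For all square-integrable loads, the displacement and the strain converge uniformly in the Lamé parameter $\lambda$. The error has order $1$ if the displacement is in $H^2$ and the stress and data have matching regularity, and order $3/2$ with one more derivative. The constants do not depend on $\lambda$. Under the same regularity assumptions, we identify the leading term of the energy error. It is positive unless the exact strain is constant. The proofs use the low-energy modes that prevent spectral equivalence with the standard method as test functions for the pressure. Finally, we show that a restriction on the mesh is necessary. On an $O(h^2)$ perturbation of a uniform mesh of the square, the method converges for each fixed $\lambda$, but for a suitable load it locks completely when $\lambda h^4\to\infty$.

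## 1. Introduction

Averaging the strain around each node is one of the simplest ways to soften linear finite elements. It was introduced for triangles and tetrahedra by Dohrmann et al. [1] and for mesh-free methods by Chen et al. [2]. Liu et al. [3] developed it as the node-based smoothed finite element method (NS-FEM). The method has the unknowns and the load vector of the standard finite element method (FEM). In computations, it performs well for nearly incompressible materials, and its strain energy approaches the exact value from above [1, 3, 4].

The available theory does not explain these observations. The NS-FEM energy is at least that of the standard FEM [3, 4], but so is the exact energy. Estimates that are uniform in the incompressible limit concern modified methods. Lamichhane [5] proved uniform convergence for a stabilized nodal strain formulation, and Ong et al. [6] analyzed smoothed elements enriched by bubble functions; see also [7, 8] for stabilized variants. To our knowledge, neither property has been proved for the original method.

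There are two obstacles. First, the NS-FEM imposes incompressibility through the unstable equal-order $P_1$–$P_1$ pair. Second, its energy does not control the $H^1$-norm. Lee and Park [9] showed that two other strain smoothing methods are spectrally equivalent to the standard FEM, and that the NS-FEM in general is not. They left a theory of the NS-FEM as an open problem.

In this study, we show that the second obstacle compensates for the first. We consider planar isotropic elasticity with mixed boundary conditions, on sufficiently fine uniform refinements of a fixed triangulation. In each initial triangle, the smoothed gradient annihilates five oscillating modes. A pressure that oscillates like one of these modes is detected by a displacement with the same oscillation. This displacement has a large $H^1$-norm but a moderate smoothed energy. As a result, an inf-sup condition holds in the smoothed energy norm, apart from a bounded number of pressure modes.

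From this we derive an error estimate whose constant is independent of $\lambda$ (Theorem 5.3). It gives uniform convergence of the displacement and the strain for all square-integrable loads, and orders between $1$ and $3/2$ for regular solutions (Corollary 5.4). For regular solutions, we also prove that the energy error is asymptotic to three times the energy of the difference between the exact stress and its elementwise mean (Theorem 5.5). For example, on a clamped convex polygon, the upper bound property holds for every $\lambda$ and every nonzero body force in $H^1$, once the mesh is fine enough.

These conclusions fail on general quasi-uniform meshes. We move the nodes of a uniform mesh by $O(h^2)$ and obtain a stable NS-FEM that converges for each fixed $\lambda$. Nevertheless, for a smooth load, its solution tends to zero when $\lambda h^4\to\infty$, while the exact solution does not (Theorem 6.1).

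Several classical ideas enter the proofs. We use Verfürth's argument for inf-sup conditions [10], the derivation of Korn's inequality from the Nečas inequality [11], and a conforming companion function in the spirit of Gudi [12]. Interpolants that are orthogonal to spurious pressures go back to the analysis of the $Q_1$–$P_0$ element by Johnson and Pitkäranta [13]. The counterexample uses an impure checkerboard mode in the sense of Sani et al. [14]. Extra zeros of centered difference operators are familiar in lattice field theory as fermion doubling [15].

Section 2 describes the method, and Section 3 studies its spurious modes. Stability is proved in Section 4 and the error estimates in Section 5. Section 6 contains the counterexample, and Section 7 concludes. Standard approximation estimates are collected in Appendix A.

## 2. Finite element method with node-based strain smoothing

### 2.1. Linear elasticity

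Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon with a conforming triangulation $\mathcal T_*$. We refer to the triangles, edges and vertices of $\mathcal T_*$ as *macroelements*, *macro edges* and *macro vertices*. Let $\Gamma_D\subset\partial\Omega$ be a nonempty union of closed macro edges, and set
$$\Gamma_N=\partial\Omega\setminus\Gamma_D,\qquad V=\{v\in H^1(\Omega)^2: v=0\text{ on }\Gamma_D\}.$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_m$ and $|\cdot|_m$ for the $H^m$ norm and seminorm. A set in a subscript indicates the domain.

Fix $\mu>0$. For $\lambda\ge0$, $f\in L^2(\Omega)^2$ and $g\in L^2(\Gamma_N)^2$, the displacement $u\in V$ and the stress $\sigma=2\mu\epsilon(u)+\lambda(\operatorname{div}u)I$ satisfy
$$(\sigma,\epsilon(v))=\ell(v):=(f,v)+(g,v)_{\Gamma_N}\qquad\forall v\in V.\tag{2.1}$$
Here $\epsilon$ is the symmetric gradient. We have $\epsilon(u)=A\sigma$, where
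$$A\tau=\frac1{2\mu}\operatorname{dev}\tau+\frac1{2\kappa}(\operatorname{tr}\tau)I,\qquad \kappa=2(\mu+\lambda).$$
The operator $A$ is bounded uniformly in $\lambda$. We set $\|\tau\|_A^2=(A\tau,\tau)$.

### 2.2. Node-based smoothed finite element method (NS-FEM)

For $h=2^{-k}$, let $\mathcal T_h$ be obtained from $\mathcal T_*$ by $k$ refinements, each of which divides every triangle into four congruent ones. **Throughout, $h\le h_0$, where $h_0$ depends only on $\mathcal T_*$ and $\Gamma_D$.** We write $a\lesssim b$ for $a\le Cb$. Constants may depend on $\mathcal T_*$, $\Gamma_D$, $\mu$ and Sobolev indices, but not on $h$ or $\lambda$.

Let $Q_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_z\}$ and nodal interpolation $I_h$. The larger space $\tilde Q_h$ allows jumps across macro edges. Set $V_h=Q_h^2\cap V$, and let $\Sigma_h$ consist of the symmetric tensors with entries in $Q_h$. The $L^2$-projection onto piecewise constants is denoted by $P_h$.

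For elementwise linear functions, the lumped product is
$$(p,q)_h=\sum_{T\in\mathcal T_h}\frac{|T|}3\sum_{z\text{ vertex of }T}p|_T(z)\,q|_T(z)=(p,q)+3(p-P_hp,\,q-P_hq).\tag{2.2}$$
In particular, $\|q\|\le\|q\|_h\le2\|q\|$. Products of complex functions are taken without conjugation.

The smoothed gradient at a node $z$ is the mean gradient over the triangles that contain $z$:
$$\bar\nabla q(z)=\frac1{m_z}\sum_y q(y)\,b_{zy},\qquad m_z=\int_\Omega\phi_z,\qquad b_{zy}=\int_\Omega\phi_z\nabla\phi_y.\tag{2.3}$$
For an interior edge $zy$, the vector $6b_{zy}$ is a rotation by a right angle of the vector joining the two opposite vertices. For a boundary edge, $z$ replaces the missing vertex. Hence $|b_{zy}|\gtrsim h$ for every edge.

We identify nodal values with their piecewise linear interpolants. The smoothed strain $\bar\epsilon(v)$ is therefore an element of $\Sigma_h$. It is the $(\cdot,\cdot)_h$-orthogonal projection of $\epsilon(v)$:
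$$(\bar\epsilon(v),\tau)_h=(\epsilon(v),\tau)\qquad\forall\tau\in\Sigma_h.\tag{2.4}$$
Averaging separately in each macroelement gives a field $\tilde\epsilon(v)$, which satisfies (2.4) for all symmetric $\tau$ with entries in $\tilde Q_h$.

The NS-FEM seeks $u_h\in V_h$ such that
$$(\sigma_h,\bar\epsilon(v))_h=\ell(v)\quad\forall v\in V_h,\qquad \sigma_h=A^{-1}\bar\epsilon(u_h).\tag{2.5}$$
This is the method of [3], since $m_z$ is the area of the smoothing domain of $z$. The exact and discrete strain energies are one half of
$$W=\ell(u),\qquad W_h=\ell(u_h).$$

For a set $U$, we put $|q|_U^2=h^2\sum|q(z)|^2$, where the sum is over the nodes in $U$.

We repeatedly use the following *scaling argument*. For fixed $R$, only finitely many mesh patches of radius $Rh$ occur up to translation and dilation, even if their macroelements and boundary conditions are recorded. Suppose that a linear functional of the nodal values on a patch vanishes whenever certain other functionals vanish. Then it is bounded by those functionals, and the constant is uniform after rescaling.

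## 3. Spurious modes of the smoothed gradient

Fix a macroelement $M$ with edge vectors $e_1,e_2,e_3$ satisfying $e_1+e_2+e_3=0$. Its nodes have integer barycentric coordinates with sum $1/h$. Let $M_r$ be the closed triangle on which all three coordinates are at least $r$. In Sections 3 and 4, products of nodal functions are formed node by node.

### 3.1. The six modes

Define $X_iq(z)=q(z+he_i)$ and $d_i=X_i-X_i^{-1}$, so that $X_1X_2X_3=1$. At the nodes of $M_1$, averaging over the six adjacent triangles gives
$$6h\,e_1\cdot\bar\nabla=2d_1-d_2-d_3,\tag{3.1}$$
together with its cyclic permutations.

Let $\mathcal X$ be the set of six nodal functions $\chi$ that equal $1$ at a fixed vertex of $M$ and satisfy $X_i\chi=\zeta_i\chi$, where $\zeta$ is one of
$$(1,1,1),\quad e^{\pm2\pi\mathrm i/3}(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).\tag{3.2}$$
They have period six in each direction and are mutually orthogonal, in the Hermitian sense, on every $6\times6$ block of nodes. We define the local amplitudes of a nodal function $q$ by
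$$q_\chi=F(\chi^{-1}q),\qquad F=\frac1{36}\sum_{i,j=0}^5X_1^iX_2^j.$$

**Lemma 3.1.** *The following statements hold.*

*(a) Each $\chi\in\mathcal X$ satisfies $\bar\nabla\chi=0$ on $M_1$. If $\chi\ne1$, then $P_{2h}\chi=0$ on $M$.*

*(b) The operator $\nabla_\chi q=\chi^{-1}\bar\nabla(\chi q)$ has constant coefficients on $M_1$. For affine $q$, it equals $H_\chi\nabla q$, where $H_\chi$ is a real invertible matrix independent of $h$.*

*(c) There is an integer $r_0$ such that, for every fixed $r\ge1$,*
$$\Big|q-\sum_\chi\chi q_\chi\Big|_{M_{r+r_0}}+h\sum_\chi\|\nabla q_\chi\|_{M_{r+r_0}}\lesssim h\,|\bar\nabla q|_{M_r}.$$

*Proof.* By (3.1), the components of $h\bar\nabla$ generate the same ideal $\mathcal I$ of Laurent polynomials as
$$d_1-d_2=(X_1-X_2)(1+X_3)$$
and its cyclic permutations. At a common zero, either all $\zeta_i$ are equal or, say, $\zeta_1\ne\zeta_2$. In the latter case, $\zeta_3=-1$ and $(1+\zeta_1)(1+\zeta_2)=0$. Since $\zeta_1\zeta_2\zeta_3=1$, the common zeros are exactly (3.2).

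The two nonreal modes have mean zero on every triangle of $\mathcal T_h$. On a triangle $T\in\mathcal T_{2h}$, a nonconstant real mode equals $1$ at the vertices and $1,-1,-1$ at the midpoints. Its integral is $\frac{|T|}{12}\big(3+3(1-1-1)\big)=0$. This proves (a).

For affine $q$, put $t_i=e_i\cdot\nabla q$ and $c_i=\zeta_i+\zeta_i^{-1}$. Then
$$6e_1\cdot\nabla_\chi q=2c_1t_1-c_2t_2-c_3t_3,$$
and cyclically. The system $c_1t_1=c_2t_2=c_3t_3$, $t_1+t_2+t_3=0$ has determinant $c_1c_2+c_2c_3+c_3c_1$. At the points (3.2), this equals $12$, $3$ or $-4$. This proves (b).

The same calculation shows that all six zeros of $\mathcal I$ are simple. An ideal with finitely many zeros, all simple, contains every polynomial that vanishes at them [16, Chapter 4]. The operator $\Pi_\chi q=\chi q_\chi$ is a Laurent polynomial equal to $1$ at the zero belonging to $\chi$ and to $0$ at the other five. Hence $1-\sum_\chi\Pi_\chi$ and $(X_i-\zeta_i)\Pi_\chi$ belong to $\mathcal I$. Each is therefore a fixed finite combination of translates of the components of $h\bar\nabla$, which gives (c). ∎

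### 3.2. A discrete Nečas inequality

Let $S_M(q)$ be the smallest number such that
$$|(w,\bar\nabla q)_h|\le S_M(q)\,\|\bar\nabla w\|_h$$
for all $w\in Q_h^2$ that vanish at the nodes outside $M_2$. It is finite, because $(w,\bar\nabla q)_h=-(\operatorname{tr}\bar\nabla w,q)_h$. The use of the *smoothed* gradient on the right-hand side is essential in the next proof.

**Lemma 3.2.** *There is an integer $r_1$ such that every $q\in Q_h$ satisfies*
$$\min_{s\in\operatorname{span}\mathcal X}|q-s|_{M_{r_1}}\lesssim S_M(q).$$

*Proof.* Write $S=S_M(q)$. Testing with the restriction of $\bar\nabla q$ to the nodes of $M_2$, and using an inverse inequality, gives $h|\bar\nabla q|_{M_2}\lesssim S$. By Lemma 3.1(c),
$$\Big|q-\sum_\chi\chi q_\chi\Big|_{M_{2+r_0}}+h\sum_\chi\|\nabla q_\chi\|_{M_{2+r_0}}\lesssim S.\tag{3.3}$$

Choose $r_1$ so large that all stencils below stay in $M_{2+r_0}$. Let $w\in Q_h^2$ be supported in $M_{r_1}$, and test with the oscillating function $w'=\chi^{-1}F^Tw$. Since $\nabla_{\chi^{-1}}F^T$ annihilates constants, $\|\bar\nabla w'\|_h\lesssim\|\nabla w\|$. Since $F$ commutes with $\nabla_\chi$,
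$$|(w,\nabla_\chi q_\chi)_h|=|(w',\bar\nabla q)_h|\lesssim S\|\nabla w\|.$$

The stencil $h(\nabla_\chi-H_\chi\bar\nabla)$ annihilates affine functions. It is therefore a combination of translates of the second differences $(X_i-1)(X_j-1)$. One summation by parts and (3.3) yield
$$|(w,\nabla_\chi q_\chi)_h-(w,H_\chi\nabla q_\chi)|\lesssim h\|\nabla w\|\,\|\nabla q_\chi\|_{M_{2+r_0}}\lesssim S\|\nabla w\|.$$
As $H_\chi$ is invertible, we conclude that $|(w,\nabla q_\chi)|\lesssim S\|\nabla w\|$.

This bound extends to all $w\in H_0^1(M_{r_1})^2$. Indeed, the Scott–Zhang interpolant [17] is $H^1$-stable, preserves zero boundary values, and has $L^2$-error $O(h\|\nabla w\|)$. The contribution of this error is controlled by (3.3).

The Nečas inequality $\min_{c}\|p-c\|\le C\|\nabla p\|_{H^{-1}}$ [18, Chapter I] holds on $M_{r_1}$ with the same constant as on the homothetic triangle $M$. Thus $\|q_\chi-c_\chi\|_{M_{r_1}}\lesssim S$ for some constants $c_\chi$. By (3.3), we may take $s=\sum_\chi c_\chi\chi$. ∎

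### 3.3. Continuation to the macro edges

Write $a\odot b$ for the symmetric part of $a\otimes b$. Formula (2.3) gives two continuation rules for $v\in Q_h^2$.

**(C1)** If $\bar\epsilon(v)(z)=0$ and $v$ vanishes at $z$ and at all neighbors of $z$ but one, then it vanishes at that neighbor too. Indeed, $a\odot b=0$ and $b\ne0$ imply $a=0$.

**(C2)** Let $z,z'$ be consecutive nodes on a mesh line of $M$, possibly a macro edge. Suppose that their neighbors on one adjacent line are $y_0,y_1$ and $y_1,y_2$, respectively, and that these nodes lie in $M$. If $\bar\epsilon(v)$ vanishes at $z,z'$, and $v$ vanishes at $z,z'$ and at all their other neighbors, then $v(y_0)=v(y_1)=v(y_2)=0$.

To verify (C2), note that the two equations read
$$v(y_0)\odot b+v(y_1)\odot b'=0,\qquad v(y_1)\odot b+v(y_2)\odot b'=0,$$
where $b=b_{zy_0}$ and $b'=b_{zy_1}$ are linearly independent. Contracting the first equation with $b^\perp\otimes b^\perp$ shows that $v(y_1)$ is parallel to $b$. Likewise, the second shows that it is parallel to $b'$. Hence all three values vanish. For a scalar function and $\bar\nabla$, the equation at $z$ alone determines the values at $y_0$ and $y_1$.

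**Lemma 3.3.** *For each fixed $r\ge1$, there is an $R$ with the following property. Let $z$ be a node of $M$, and let $B$ be the disk of radius $Rh$ about $z$.*

*(a) If a scalar $q$ vanishes at the nodes of $M_r\cap B$, and $\bar\nabla q$ vanishes at those of $M_1\cap B$, then $q(z)=0$ unless $z$ is a vertex of $M$.*

*(b) If a vector $v$ vanishes at the nodes of $M_r\cap B$, and $\bar\epsilon(v)$ vanishes at those of $M_1\cap B$, then $v(z)=0$ unless $z$ is a vertex of $M$ or a neighbor of one.*

*Proof.* If $z$ is sufficiently many mesh steps away from the vertices of $M$, apply (C2) at most $r$ times, moving from $M_r$ toward the nearest macro edge.

Near a vertex, let $L_m$ be the mesh line parallel to the opposite edge at distance $m$ steps from the vertex. By the first case, the function vanishes on $L_m$ and $L_{m+1}$ for some fixed large $m$. The line $L_m$ has $m-1$ nodes in $M_1$, and their neighbors cover $L_{m-1}$. Thus vanishing passes to $L_{m-1}$ as long as $m\ge2$ in case (a), and $m\ge3$ in case (b). ∎

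## 4. Stability in the smoothed energy norm

### 4.1. A Korn-type inequality

The smoothed strain does not control $\|v\|_1$. It does control the $H^1$-norm of the amplitude of each mode.

**Theorem 4.1.** *For every $v\in V_h$, there exist $v_0\in V_h$ and amplitudes $a_\chi\in\tilde Q_h^2$, possibly complex, such that on each macroelement $M$,*
$$v=v_0+\sum_{\chi\ne1}I_h(\chi a_\chi),\qquad \|v_0\|_{1,M}+\sum_{\chi\ne1}\|a_\chi\|_{1,M}\lesssim\|\bar\epsilon(v)\|_h.$$
*In particular,*
$$\|v\|+\|v\|_{\partial\Omega}\lesssim\|\bar\epsilon(v)\|_h,\tag{4.1}$$
*and (2.5) has a unique solution.*

*Proof.* Put $\mathcal E=\|\bar\epsilon(v)\|_h$.

*Step 1: one macroelement.* Let $\vartheta=\bar\partial_1v_2-\bar\partial_2v_1$, so that $\bar\nabla v=\bar\epsilon(v)+\frac12\vartheta J$, where $J$ is the rotation by a right angle. The smoothed derivatives commute on $M_2$. Hence
$$\bar\partial_k\vartheta=2\bar\partial_1\bar\epsilon_{2k}(v)-2\bar\partial_2\bar\epsilon_{1k}(v)\quad\text{on }M_2.$$
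Summation by parts gives $S_M(\vartheta)\lesssim\mathcal E$. By Lemma 3.2, there are constants $c_\chi$ with
$$\Big|\bar\nabla v-\sum_\chi c_\chi\chi J\Big|_{M_{r_1}}\lesssim\mathcal E.$$

The invertible matrix $L_\chi=JH_\chi^{-T}$ satisfies $\bar\nabla(\chi L_\chi x)=\chi J$. Apply Lemma 3.1(c) to $v-\sum_\chi c_\chi\chi L_\chi x$, and include the remainder in the amplitude of the constant mode by an inverse inequality. With $r=r_1+r_0$, we obtain nodal functions $a_\chi$ such that
$$v=\sum_\chi\chi a_\chi\ \text{ on }M_r,\qquad\|\nabla a_\chi-c_\chi L_\chi\|_{M_r}\lesssim\mathcal E.\tag{4.2}$$

Let $E$ be an edge of $M$, and let $\gamma$ be the middle third of the parallel edge of $M_r$. A nonzero function $a+cL_\chi x$ cannot vanish on a segment. The Poincaré and trace inequalities therefore give
$$\|a_\chi\|_{1,M_r}\lesssim\mathcal E+\|a_\chi\|_\gamma.$$
By orthogonality of the modes on a $6\times6$ block, $|a_\chi|$ is bounded there by a constant times the maximum of $|v|$ plus the oscillations of all amplitudes. Hence
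$$\|a_\chi\|_\gamma\lesssim h^{-1/2}|v|_U+h^{1/2}\sum_{\chi'}\|\nabla a_{\chi'}\|_{M_r},$$
where $U$ is a strip of width $O(h)$ along $\gamma$. For small $h$, the last term can be absorbed, and
$$\sum_\chi\|a_\chi\|_{1,M_r}\lesssim\mathcal E+h^{-1/2}|v|_U.\tag{4.3}$$

*Step 2: propagation from $\Gamma_D$.* If $E\subset\Gamma_D$, apply (C2) a fixed number of times, starting from $E$. The scaling argument gives $|v|_U\lesssim h\mathcal E$, and thus
$$\sum_\chi\|a_\chi\|_{1,M_r}\lesssim\mathcal E.\tag{4.4}$$

Now suppose that $M$ shares $E$ with a macroelement $M'$ on which (4.4) holds. Let $U'$ consist of the two mesh lines of $M'_r$ nearest to $E$ and parallel to it. The trace inequality gives $|v|_{U'}\lesssim h^{1/2}\mathcal E$. Applying (C2) from $U'$ across $E$, we obtain $|v|_U\lesssim|v|_{U'}+h\mathcal E$. By (4.3), estimate (4.4) holds on $M$. Since the macroelements are connected through edges, it holds on all of them.

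*Step 3: the macro edges and vertices.* Extend $a_\chi$ from $M_r$ to $M$ by its value at a nearest node. This preserves (4.4). Set $\hat v=\sum_\chi\chi a_\chi\in\tilde Q_h^2$. At a node $z$, consider the following *defects*:

- the differences $v(z)-\hat v|_M(z)$ for $M\ni z$;
- the differences between the values $a_1|_M(z)$ for $M\ni z$;
- the values $a_1|_M(z)$ themselves, if $z\in\Gamma_D$.

We claim that the defects at $z$ vanish if, on a sufficiently large patch about $z$, we have $\bar\epsilon(v)=0$ and all amplitudes are constant in each macroelement. The following argument takes place in this patch.

By Lemma 3.3(b), $v=\hat v$ except possibly at a macro vertex $x$ and its neighbors. By periodicity along the macro edges, $\hat v$ is continuous across them up to their endpoints. For the same reason, $\bar\epsilon(\hat v)=0$ at all their nodes except possibly $x$. Apply (C1) to $v-\hat v$ at the second node from $x$ on each macro edge. This gives $v=\hat v$ at all neighbors of $x$. One more application gives $v(x)=\hat v(x)$.

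Next, extend $\hat v$ periodically on either side of a macro edge $E$, and average it over six consecutive translations along $E$. On each side, only the constant mode and the mode $(-1)^j$ survive, where $j$ numbers the mesh lines parallel to $E$. Let $w_j$ be the averaged value on line $j$, with $j=0$ on $E$. The two values of $a_1$ are $(w_0+w_{\pm1})/2$. The averaged strain on $E$ is a nonzero multiple of $(w_1-w_{-1})\odot n$, where $n$ is normal to $E$. It vanishes, so the two values of $a_1$ agree. If $E\subset\Gamma_D$, then $w_0=0$ and $(w_1-w_0)\odot n=0$, so that $a_1=0$. This proves the claim.

The modes take finitely many values, so the scaling argument applies to $v$ and the amplitudes together. Summing over the nodes, we find that the $\ell^2$-norm of all defects is $\lesssim\mathcal E$. In two dimensions, the $H^1$-norm of a finite element function is bounded by a constant times the $\ell^2$-norm of its nodal values. We can therefore change $a_1$ on the macro edges to make it continuous and zero on $\Gamma_D$, and absorb the remaining difference $v-\hat v$ in one other amplitude. Estimate (4.4) is preserved.

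Finally, we average the decomposition with its complex conjugate, which makes $v_0=a_1$ real. Estimate (4.1) follows from the trace inequality. ∎

### 4.2. An inf-sup condition

Let $Z_h\subset\tilde Q_h$ consist of the real functions that are combinations of the five nonconstant modes on each macroelement. Let $\hat Z_h$ be defined in the same way with all six modes. We set
$$\mathcal N_h=\{q\in Q_h:(\operatorname{div}v,q)=0\ \ \forall v\in V_h\},\qquad S(q)=\sup_{0\ne v\in V_h}\frac{(\operatorname{div}v,q)}{\|\bar\nabla v\|_h}.$$
Orthogonality to $\mathcal N_h$ refers to the lumped product.

A *clamped corner* is a macro vertex $x$ that belongs to a single macroelement, both of whose edges at $x$ lie in $\Gamma_D$. At such a corner, $\phi_x\in\mathcal N_h$.

**Theorem 4.2.** *For every $q\in Q_h$ orthogonal to $\mathcal N_h$, there is an $s\in Z_h$ such that*
$$\|q-s\|+h^{1/2}\|q\|\lesssim S(q).\tag{4.5}$$
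*Moreover, every element of $\mathcal N_h$ has the form*
$$c+s+\sum_xt_x\phi_x,\qquad c,t_x\in\mathbb R,\quad s\in Z_h,\tag{4.6}$$
*where $x$ runs over the clamped corners, and $c=0$ if $\Gamma_N\ne\emptyset$.*

*Proof.* We first take any $q\in Q_h$ and write $S=S(q)$. With $G_q(z)=\int_\Omega q\nabla\phi_z$, we have
$$(\operatorname{div}v,q)=\sum_{z\notin\Gamma_D}v(z)\cdot G_q(z).$$
Testing with $v(z)=G_q(z)$ gives
$$\sum_{z\notin\Gamma_D}|G_q(z)|^2\lesssim S^2.\tag{4.7}$$
In particular, $h|\bar\nabla q|_{M_1}\lesssim S$. Lemma 3.2, Lemma 3.3(a) and the scaling argument now provide $\hat s\in\hat Z_h$ such that
$$|q-\hat s|_{M\setminus\{\text{vertices of }M\}}\lesssim S\qquad\forall M\in\mathcal T_*.\tag{4.8}$$

*Step 1: a nearby element of $\mathcal N_h$.* Consider the jumps of $\hat s$ across the interior macro edges, and the values $h^{-1}G_{\hat s}(z)$ at the inner nodes of the macro edges not contained in $\Gamma_D$. These quantities have period six along each edge. The middle third of an edge contains $\gtrsim1/h$ periods. By (4.7) and (4.8), each quantity is therefore $\lesssim h^{-1/2}S$.

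The quantities depend linearly on the coefficients of $\hat s$, through a matrix that depends only on $h^{-1}$ modulo $6$. Hence there is a $t\in\hat Z_h$ for which they all vanish and
$$\|\hat s-t\|_{L^\infty}\lesssim h^{-1/2}S.\tag{4.9}$$
This $t$ is continuous, and $G_t$ vanishes at all nodes outside $\Gamma_D$, except possibly the macro vertices.

Let $c_M$ be the mean of $t$ on $M$. By Lemma 3.1(a),
$$(\operatorname{div}v,t)=\sum_Mc_M\int_{\partial M}v\cdot n\qquad\forall v\in V_{2h}.\tag{4.10}$$
For a macro edge $E\not\subset\Gamma_D$, let $v_E$ be its normal times the hat function of $\mathcal T_{1/2}$ at its midpoint. Since $v_E$ vanishes at the macro vertices, $(\operatorname{div}v_E,t)=0$. Thus all $c_M$ are equal, and they vanish if $\Gamma_N\ne\emptyset$. Then (4.10) vanishes for every $v\in V_{2h}$. It follows that $G_t$ also vanishes at the macro vertices outside $\Gamma_D$. Hence $t\in\mathcal N_h$.

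*Step 2: the macro vertices.* A macro vertex $x$ that is not a clamped corner has a neighbor $y\notin\Gamma_D$. For $p\in Q_h$, we have $G_p(y)=\sum_zp(z)b_{zy}$ and $|b_{xy}|\gtrsim h$. By (4.7),
$$h|p(x)|\lesssim S(p)+h\max\{|p(z)|: z\ne x\text{ is a node in }\operatorname{supp}\phi_y\}.\tag{4.11}$$
Apply this to $p=q-t$, and subtract multiples of $\phi_x$ at the clamped corners. With (4.8) and (4.9), we obtain
$$\operatorname{dist}(q,\mathcal N_h)\lesssim h^{-1/2}S.$$
For $S=0$, the same argument proves (4.6).

*Step 3: proof of (4.5).* Let $q\perp\mathcal N_h$. Then $\|q\|\lesssim h^{-1/2}S$, and (4.8) gives $\|\hat s\|_{L^\infty}\lesssim h^{-1/2}S$. The function $q$ vanishes at the clamped corners, and (4.11) applies to it at the other macro vertices. Thus (4.8) extends to all nodes, and $\|q-\hat s\|\lesssim S$.

Now use (4.10) with $\hat s$ in place of $t$ and with $v=v_E$. The means of $\hat s$ on adjacent macroelements differ by $O(S)$. The mean is $O(S)$ on a macroelement with an edge in $\overline{\Gamma_N}$. If $\Gamma_N=\emptyset$, then $1\in\mathcal N_h$, and $|\int_\Omega\hat s|\lesssim S$ instead. In both cases, all the means are $O(S)$. Subtracting them from $\hat s$ gives $s$. ∎

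In matrix terms, Theorem 4.2 says that the diagonal mass matrix is an optimal preconditioner for the pressure Schur complement, except for a bounded number of eigenvalues.

**Corollary 4.3.** *Let $\bar K$, $B$ and $M_L$ be the matrices of $(\bar\epsilon(v),\bar\epsilon(w))_h$, $(\operatorname{div}v,q)$ and $(p,q)_h$, respectively. There is a constant $c>0$ such that the nonzero eigenvalues of $M_L^{-1}B\bar K^{-1}B^T$ lie in $[ch,2]$, and at most $5\,\#\mathcal T_*$ of them are smaller than $c$.*

*Proof.* We have
$$S(q)^2\le q^TB\bar K^{-1}B^Tq=\sup_{0\ne v\in V_h}\frac{(\operatorname{tr}\bar\epsilon(v),q)_h^2}{\|\bar\epsilon(v)\|_h^2}\le2\|q\|_h^2.$$
The first claim follows from (4.5). If $q$ is orthogonal to both $\mathcal N_h$ and $Z_h$, then $\|q\|_h\le\|q-s\|_h\lesssim S(q)$. The min-max principle gives the second claim. ∎

## 5. Error estimates and the upper bound property

### 5.1. Consistency

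Since $\|\nabla v\|$ is not controlled, the consistency error must be estimated through cancellation. For $\varphi\in L^2(\Omega)$, we define
$$\omega_h(\varphi)=\inf_{\psi\in H^2(\Omega)}\big(\|\varphi-\psi\|+h^2\|\psi\|_2\big),$$
and likewise for vectors and tensors.

**Lemma 5.1.** *Let $\chi\ne1$ be a mode on $M$, regarded as a piecewise linear function. Then*
$$|(\psi-P_{2h}\psi,\chi a)_M|\lesssim h^2\|\psi\|_{2,M}\|a\|_{1,M}\qquad\forall\psi\in H^2(M),\ a\in H^1(M).\tag{5.1}$$
*Moreover, for $\tau\in\Sigma_h$ and $s\in Z_h$,*
$$|(\operatorname{tr}\tau,s)_h|\lesssim\big(\|\sigma-\tau\|+\omega_h(\sigma)\big)\|s\|.\tag{5.2}$$

*Proof.* On $T\in\mathcal T_{2h}$ with centroid $x_T$, put $\xi(x)=(x-x_T)/h$. The Bramble–Hilbert lemma gives
$$\|\psi-P_{2h}\psi-h\,\xi\cdot\nabla\psi\|_M\lesssim h^2|\psi|_{2,M}.$$

Extend the meshes of $M$ to the plane. The bounded function $\chi\xi$ has periods $6he_1$ and $6he_2$, and its mean is zero. Indeed, for a nonreal mode, translation by $2he_1$ multiplies it by $\zeta_1^2\ne1$. For a real mode, point reflection about a vertex of $M$ changes its sign.

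The Poincaré inequality on the period cells, together with the trace inequality on the remaining boundary strip, yields
$$\Big|\int_M\chi\,\xi\cdot\varphi\Big|\lesssim h\|\varphi\|_{W^{1,1}(M)}.$$
Taking $\varphi=a\nabla\psi$ proves (5.1).

The same proof applies to $\chi^*=4\chi-3P_h\chi$, which has the same symmetries and satisfies $P_{2h}\chi^*=0$. By (2.2), for any $\psi\in H^2(\Omega)$,
$$(\operatorname{tr}\tau,s)_h=(\operatorname{tr}\tau,s^*)=(\operatorname{tr}\tau-\psi,s^*)+(\psi-P_{2h}\psi,s^*).$$
The coefficients of $s$ are $\lesssim\|s\|$, and (5.2) follows. ∎

**Lemma 5.2.** *For $\tau\in\Sigma_{2h}$, the residual $\mathcal R(v)=(\sigma-\tau,\epsilon(v))$ satisfies*
$$|\mathcal R(v)|\lesssim\big(\|\sigma-\tau\|+\|g-\tau n\|_{\Gamma_N}+\omega_h(f)\big)\|\bar\epsilon(v)\|_h\qquad\forall v\in V_h.$$

*Proof.* Use Theorem 4.1, and put $w=v-v_0$ and $\mathcal E=\|\bar\epsilon(v)\|_h$. On each macroelement, $w$ differs from the sum of the pointwise products $\chi a_\chi$, $\chi\ne1$, by $O(h\mathcal E)$ in $L^2$. Since $P_{2h}\chi=0$, we have $\|P_{2h}w\|\lesssim h\mathcal E$.

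Let $b$ be the combination of cubic element bubbles on $\mathcal T_{2h}$ with $P_{2h}b=P_{2h}w$. Then $\|b\|+h\|b\|_1\lesssim h\mathcal E$, so that
$$|\mathcal R(v_0+b)|\lesssim\|\sigma-\tau\|\,\mathcal E.$$
As $\operatorname{div}\tau$ is piecewise constant on $\mathcal T_{2h}$, equation (2.1) and integration by parts give
$$\mathcal R(w-b)=(f-P_{2h}f,\,w-b)+(g-\tau n,w)_{\Gamma_N}.$$
By Theorem 4.1, the boundary term is $\lesssim\|g-\tau n\|_{\Gamma_N}\mathcal E$. In the other term, write $f=(f-\psi)+\psi$ and apply (5.1) to $\psi$. This bounds it by $C(\|f-\psi\|+h^2\|\psi\|_2)\mathcal E$. ∎

### 5.2. Absence of locking

Let $V_h^\circ$ consist of the $v\in V_h$ that agree with $I_{2h}v$ on all macro edges. These functions do not interact with the exceptional pressures in Theorem 4.2:
$$(\operatorname{tr}\tilde\epsilon(v),s)_h=(\operatorname{div}v,s)=0\qquad\forall v\in V_h^\circ,\ s\in Z_h.\tag{5.3}$$
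Indeed, $(\operatorname{div}I_{2h}v,s)=0$ because $P_{2h}s=0$. The difference $v-I_{2h}v$ vanishes on the macro edges, and $\bar\nabla s=0$ at all other nodes.

Let $C_h$ be the union of the triangles of $\mathcal T_h$ at the clamped corners. This set is empty if no macroelement has two edges in $\Gamma_D$.

**Theorem 5.3.** *Let $\mathcal T_h$ be a uniform refinement with $h\le h_0$, and let $\lambda\ge0$. For any $v\in V_h^\circ$ and $\tau\in\Sigma_{2h}$, set*
$$\eta=\|u-v\|+\|\epsilon(u)-\tilde\epsilon(v)\|+\|\sigma-\tau\|+\|g-\tau n\|_{\Gamma_N}+\omega_h(\sigma)+\omega_h(f).$$
*Then, with constants independent of $h$ and $\lambda$,*
$$\|u-u_h\|+\|\epsilon(u)-\bar\epsilon(u_h)\|\lesssim\eta,\tag{5.4}$$
$$\|P_{2h}(\sigma-\sigma_h)\|\lesssim\eta+\|\sigma\|_{C_h},\qquad\|\sigma-\sigma_h\|\lesssim h^{-1/2}\eta+\|\sigma\|_{C_h}.\tag{5.5}$$

*Proof.* Let $t$ be the orthogonal projection of $\operatorname{tr}\tau$ onto $\mathcal N_h$. Define
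$$e=u_h-v,\qquad\delta=\sigma_h-\tau+\tfrac12tI,\qquad q=\operatorname{tr}\delta,\qquad\Delta^2=(A\delta,\delta)_h.$$
By (2.4), the trace of every smoothed strain is orthogonal to $\mathcal N_h$. Hence $q\perp\mathcal N_h$. We also note that
$$\|\operatorname{dev}\delta\|+\kappa^{-1/2}\|q\|\lesssim\Delta.\tag{5.6}$$

Put $\rho=\tilde\epsilon(v)-A\tau$, so that $\|\rho\|\lesssim\eta$. Its projection onto $\Sigma_h$ is $\bar\rho=\bar\epsilon(v)-A\tau$. The projection of $\operatorname{tr}\bar\rho$ onto $\mathcal N_h$ is $-t/\kappa$. Therefore,
$$\|\bar\rho\|+\kappa^{-1}\|t\|\lesssim\eta.\tag{5.7}$$

The error equations are
$$A\delta=\bar\epsilon(e)+\bar\rho+\frac t{2\kappa}I,\qquad(\delta,\bar\epsilon(w))_h=\mathcal R(w)\quad\forall w\in V_h.\tag{5.8}$$
The first gives $\|\bar\epsilon(e)\|\lesssim\Delta+\eta$. The second can be written as
$$\tfrac12(\operatorname{div}w,q)=\mathcal R(w)-(\operatorname{dev}\delta,\bar\epsilon(w))_h.$$
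By Lemma 5.2, it gives $S(q)\lesssim\Delta+\eta$. Theorem 4.2 then provides $s\in Z_h$ with
$$\|q-s\|+h^{1/2}\|q\|\lesssim\Delta+\eta.\tag{5.9}$$
Together with (5.6), this implies $\kappa^{-1}\|s\|\lesssim\Delta+\eta$.

Now test the first equation of (5.8) with $\delta$. Using $(t,q)_h=0$ and (5.3), we obtain
$$\begin{aligned}\Delta^2&=\mathcal R(e)+(\rho,\delta)_h\\&=\mathcal R(e)+(\rho,\operatorname{dev}\delta)_h+\tfrac12(\operatorname{tr}\rho,q-s)_h-\frac1{2\kappa}(\operatorname{tr}\tau,s)_h.\end{aligned}$$
Each of the four terms is $\lesssim\eta(\Delta+\eta)$, by Lemma 5.2, (5.6), (5.9) and (5.2), respectively. Thus
$$\Delta+\|\bar\epsilon(e)\|\lesssim\eta.\tag{5.10}$$
With (4.1) and (5.7), this proves (5.4).

It remains to estimate $t$. Write $t=c+s'+\sum_xt_x\phi_x$ as in (4.6). Orthogonality of the modes on blocks away from the corners gives
$$|c|+\|s'\|+h\sum_x|t_x|\lesssim\|t\|.$$
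If $c\ne0$, then $\Gamma_N=\emptyset$ and $\int_\Omega\operatorname{tr}\sigma=0$. Inserting the decomposition in $\|t\|_h^2=(\operatorname{tr}\tau,t)_h$ and using (5.2), we get
$$\|t\|\lesssim\eta+\|\sigma\|_{C_h}.\tag{5.11}$$
Since $P_{2h}s=0$, estimates (5.9)–(5.11) imply (5.5). ∎

To state rates, let $\alpha\in[0,1]\setminus\{1/2\}$ and $\beta=\min\{\alpha,1/2\}$. We assume that $g=\sigma_gn$ for a symmetric tensor field $\sigma_g\in H^2$. If $g=0$ or $\Gamma_N=\emptyset$, we take $\sigma_g=0$. Set
$$D_\alpha=\|u\|_{2+\alpha}+\|\sigma\|_{1+\alpha}+\|f\|_{1+\alpha}+\|\sigma_g\|_2.$$

**Corollary 5.4.** *On uniform refinements with $h\le h_0$, the following statements hold.*

*(a) For all $f\in L^2(\Omega)^2$ and $g\in L^2(\Gamma_N)^2$,*
$$\lim_{h\to0}\ \sup_{\lambda\ge0}\big(\|u-u_h\|+\|\epsilon(u)-\bar\epsilon(u_h)\|+\|\sigma-P_{2h}\sigma_h\|\big)=0.$$

*(b) If $D_\alpha<\infty$, then*
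$$\|u-u_h\|+\|\epsilon(u)-\bar\epsilon(u_h)\|+h^{1/2}\|\sigma-\sigma_h\|\lesssim h^{1+\beta}D_\alpha.$$

*(c) If $\Omega$ is convex, $\Gamma_N=\emptyset$ and $f\in H^1(\Omega)^2$, then the left-hand side in (b) is $\lesssim h\|f\|_1$ for all $\lambda\ge0$.*

*Proof.* The pair $(u,\sigma)\in V\times L^2$ depends continuously on $\lambda$. As $\lambda\to\infty$, it converges to the solution of the incompressible problem, by the theory of the penalty method [18, Chapter I, §4]. These pairs therefore form a relatively compact set. The quantities $\inf_{v,\tau}\eta$, $\|\sigma\|_{C_h}$ and $\|\sigma-P_{2h}\sigma\|$ are Lipschitz functions of $(u,\sigma)$, uniformly in $h$. They tend to zero for each pair, the first by Lemma A.1(a). Hence they tend to zero uniformly on this set, and (a) follows from Theorem 5.3.

Part (b) follows from Lemma A.1(b) and the Sobolev embeddings. The latter give $\|\sigma\|_{C_h}\lesssim h^{1/2}D_0$, and $\|\sigma\|_{C_h}\lesssim hD_\alpha$ for $\alpha>0$.

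Part (c) follows from the estimate $\|u\|_2+\lambda\|\operatorname{div}u\|_1\lesssim\|f\|$ on clamped convex polygons [19, 20]. ∎

### 5.3. The upper bound property

The strain error above is $o(h)$, so its contribution to the energy is $o(h^2)$. What remains is the error of nodal integration, and by (2.2) this has a sign.

**Theorem 5.5.** *Let $\mathcal T_h$ be a uniform refinement with $h\le h_0$. If $D_0<\infty$, then for fixed $\lambda\ge0$,*
$$W_h-W=3\|\sigma-P_h\sigma\|_A^2+o(h^2).\tag{5.12}$$
*If, in addition, $\epsilon(u)$ is not constant, then $W_h>W$ for all sufficiently small $h$.*

*If $D_\alpha<\infty$ with $\alpha>0$, then the remainder in (5.12) is bounded by $Ch^{2+\beta}D_\alpha^2$, and*
$$W_h-W\ge h^2\big(c\,|\epsilon(u)|_1^2-Ch^\beta D_\alpha^2\big),\tag{5.13}$$
*where $c,C>0$ are independent of $h$ and $\lambda$.*

*Proof.* Take $v$ and $\tau$ from Lemma A.1(b), and keep the notation of the proof of Theorem 5.3. We have
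$$W_h=(A\sigma_h,\sigma_h)_h,\qquad W_h=\mathcal R(u_h)+(A\sigma_h,\tau)_h.$$
Subtracting the first identity from twice the second gives
$$W_h=2\mathcal R(u_h)+(A\tau,\tau)_h-\big(A(\sigma_h-\tau),\sigma_h-\tau\big)_h.$$
In the same way,
$$W=2\mathcal R(u)+\|\tau\|_A^2-\|\sigma-\tau\|_A^2.$$
By (2.2) and $(t,q)_h=0$, it follows that
$$W_h-W=3\|\tau-P_h\tau\|_A^2+2\mathcal R(e)+2\mathcal R(v-u)+\|\sigma-\tau\|_A^2-\Delta^2-\frac{\|t\|_h^2}{2\kappa}.$$

Both $\|u-v\|_1$ and $\|\sigma-P_h\sigma\|$ are $\lesssim hD_0$. Lemma 5.2, (5.7) and (5.10) therefore yield
$$\big|W_h-W-3\|\sigma-P_h\sigma\|_A^2\big|\lesssim\eta\,\big(\eta+hD_0+\|t\|\big).$$
For $\alpha=0$ and fixed $\lambda$, we have $\eta=o(h)$ and $\|t\|\lesssim\kappa\eta$. This proves (5.12). For $\alpha>0$, we have $\eta\lesssim h^{1+\beta}D_\alpha$, and (5.11) gives $\|t\|\lesssim hD_\alpha$. This proves the uniform bound on the remainder.

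Finally, $\|\sigma-P_h\sigma\|_A^2\ge2\mu\|\varphi-P_h\varphi\|^2$, where $\varphi=\epsilon(u)$. On each element, compare $\varphi$ with the linear function that has the same mean value and mean gradient. The Poincaré inequality gives
$$\|\varphi-P_h\varphi\|\ge ch|\varphi|_1-Ch\|\nabla\varphi-P_h\nabla\varphi\|.$$
The last norm tends to zero, and it is $\lesssim h^\alpha D_\alpha$. The remaining assertions follow. ∎

A constant strain forces $f=0$. Hence, on a clamped convex polygon, Theorem 5.5 gives the upper bound property for every nonzero $f\in H^1(\Omega)^2$ and every $\lambda\ge0$, on all sufficiently fine uniform refinements.

## 6. Remarks on perturbed meshes

We now show that Corollary 5.4 does not extend to all quasi-uniform meshes, even to those on which the method is stable.

Let $\Omega=(0,1)^2$ and $\Gamma_D=\partial\Omega$. Let $\mathcal T_h$ be the uniform mesh with nodes $(ih,jh)$ and diagonals parallel to $(-1,1)$. Fix a nonzero $\psi\in C_c^\infty(\Omega)$ and a number $\theta>0$. Define $\mathcal T_h'$ by moving each node vertically by
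$$\theta h^2(-1)^j\psi(ih,jh).$$
A prime marks the quantities that belong to $\mathcal T_h'$.

**Theorem 6.1.** *For a sufficiently small fixed $\theta>0$ and all sufficiently small $h$, the following statements hold. The constants may depend on $\psi$ and $\theta$.*

*(a) Every $v\in V_h'$ satisfies $\|v\|\lesssim\|\bar\epsilon'(v)\|$. For each fixed $\lambda\ge0$ and $f\in L^2(\Omega)^2$, we have $u_h'\to u$ and $\bar\epsilon'(u_h')\to\epsilon(u)$ in $L^2$.*

*(b) For the load $f=\frac13(2\psi_{xy}-\psi_{xx},\,0)$ and all $\lambda>0$,*
$$\|u_h'\|+\sqrt{W_h'}\lesssim h+\frac1{h^2\sqrt\lambda},\qquad\text{whereas}\qquad\|u\|\gtrsim1,\quad W\gtrsim1.$$

*Thus, as $h\to0$ with $\lambda h^4\to\infty$, the method locks completely and the upper bound property fails.*

*Proof.* We identify functions on the two meshes through their nodal values.

(a) The vectors $b_{zy}$ depend linearly on the node positions, so they change by $O(\theta h^2)$. By (2.3) and (4.1),
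$$\|v\|\le C\|\bar\epsilon(v)\|\le C'\|\bar\epsilon'(v)\|+C'\theta\|v\|,$$
where $C'$ is independent of small $\theta$. The last term can be absorbed.

For smooth $u$ and $w\in V_h'$, equations (2.1), (2.4) and (2.5) give
$$\big(A^{-1}\bar\epsilon'(u_h'-I_h'u),\bar\epsilon'(w)\big)_h'=-\big(\operatorname{div}(\sigma-I_h'\sigma),w\big)+\big(I_h'\sigma-A^{-1}\epsilon(I_h'u),\bar\epsilon'(w)\big)_h'.$$
For fixed $\lambda$, the right-hand side is $O(h)\|\bar\epsilon'(w)\|$. This proves convergence for smooth $u$. For general $f\in L^2$, the solution lies in $H^2\cap H_0^1$, where finite sine sums are dense. The stability bound $\|\bar\epsilon'(u_h')\|\lesssim\|f\|$ completes the proof of (a).

(b) Let $s,w\in Q_h$ have the nodal values $(-1)^j$ and $(-1)^j\psi(ih,jh)$. The map $(x,y)\mapsto(x,y+\theta h^2w)$ takes $\mathcal T_h$ to $\mathcal T_h'$. For $v=(v_1,v_2)\in V_h'$, a change of variables gives the exact identity
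$$(\operatorname{div}v,s)'=(\operatorname{div}v,s)+\theta h^2\int_\Omega s\,(\partial_xv_1\,\partial_yw-\partial_yv_1\,\partial_xw),$$
in which the right-hand side is evaluated on $\mathcal T_h$. Its first term vanishes, because $\bar\nabla s=0$ at all interior nodes. Since $\partial_xs=0$, integration by parts turns the last integral into $\int_\Omega v_1\,\partial_xw\,\partial_ys$.

Put $\delta_{ij}=\psi((i+1)h,jh)-\psi(ih,jh)$, and consider the horizontal edge from node $(i,j)$ to node $(i+1,j)$. The triangle above it has apex $(i,j+1)$, and $\partial_xw\,\partial_ys=-2\delta_{ij}/h^2$ there. The triangle below it has apex $(i+1,j-1)$, and the sign is reversed. Hence
$$\begin{aligned}\frac{(\operatorname{div}v,s)'}{\theta h^2}&=-\frac13\sum_{i,j}\delta_{ij}\big(v_1(i,j+1)-v_1(i+1,j-1)\big)\\&=\frac13\sum_{i,j}v_1(i,j)\,\big(\delta_{i-1,j+1}-\delta_{i,j-1}\big).\end{aligned}$$
By Taylor's theorem, the coefficient of $v_1(i,j)$ is $h^2f_1(ih,jh)+O(h^3)$. The same is true of the corresponding entry of the load vector on $\mathcal T_h'$. Therefore,
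$$|\ell(v)|\lesssim h^{-2}\|\operatorname{tr}\bar\epsilon'(v)\|+h\|v\|\qquad\forall v\in V_h'.$$
Take $v=u_h'$. Since $\lambda\|\operatorname{tr}\bar\epsilon'(u_h')\|^2\le W_h'$ and $\|u_h'\|^2\lesssim W_h'$, we obtain the first estimate in (b).

A nonzero differential operator with constant coefficients is injective on $C_c^\infty$. Thus $\partial_yf_1\not\equiv0$, and there is a divergence-free $v\in V$ with $\ell(v)\ne0$. Then
$$W\ge\frac{\ell(v)^2}{2\mu\|\epsilon(v)\|^2}$$
for all $\lambda$, and $\|u\|\ge W/\|f\|$. ∎

## 7. Conclusion

We proved that the unstabilized NS-FEM for planar elasticity is free of volumetric locking on sufficiently fine uniform refinements of any triangulation. For regular solutions, its strain superconverges, and its energy approaches the exact energy from above unless the exact strain is constant. The low-energy modes behind the failure of spectral equivalence in [9] supply the test functions that control the pressure. On the other hand, a perturbation of the nodes of size $O(h^2)$ can cause complete locking.

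Several questions remain open. We do not know whether the factor $h^{-1/2}$ in the estimate for the unaveraged stress is sharp. The sign of the energy error is undetermined for solutions outside $H^2$. For tetrahedra, the spurious modes are different and require a separate analysis.

## Appendix A. Approximation estimates

**Lemma A.1.** *Let $\eta$ be defined as in Theorem 5.3.*

*(a) For any $u\in V$, any symmetric $\sigma\in L^2$ and any square-integrable $f$ and $g$, we have $\inf_{v,\tau}\eta\to0$ as $h\to0$.*

*(b) If $(u,\sigma)$ solves (2.1) and $D_\alpha<\infty$, then there are $v\in V_h^\circ$ and $\tau\in\Sigma_{2h}$ such that*
$$\eta\lesssim h^{1+\beta}D_\alpha,\qquad\|u-v\|_1\lesssim hD_0.$$
*For $\alpha=0$, they also satisfy $\eta=o(h)$.*

*Proof.* By density and interpolation, $\omega_h(\varphi)\to0$ for $\varphi\in L^2$, and $\omega_h(\varphi)\lesssim h^{1+\alpha}\|\varphi\|_{1+\alpha}$. Density of $H^2$ in $H^1$ gives $\omega_h(\varphi)=o(h)$ for $\varphi\in H^1$.

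(a) Choose $v\in V_{2h}$ converging to $u$ in $H^1$. Since $\tilde\epsilon(v)$ is a lumped projection of $\epsilon(v)$,
$$\|\epsilon(u)-\tilde\epsilon(v)\|\lesssim\|u-v\|_1+\operatorname{dist}(\epsilon(u),\Sigma_h)\to0.$$
The pairs $(\Psi,\Psi n)$ with smooth symmetric $\Psi$ approximate $(\sigma,g)$ in $L^2(\Omega)\times L^2(\Gamma_N)$. Indeed, a smooth traction supported inside the boundary edges can be realized by a bounded field in an arbitrarily thin layer. We take $\tau=I_{2h}\Psi$.

(b) Let $v$ agree with $I_{2h}u$ at the nodes on the macro edges, and with $u$ at all other nodes. Then $v\in V_h^\circ$, and
$$\|u-v\|+h\|u-v\|_1\lesssim h^2|u|_2.$$
The local operator $u\mapsto\epsilon(u)-\tilde\epsilon(v)$ annihilates affine functions. On each $M_2$, it also annihilates quadratics, because (3.1) consists of centered differences. Let $U$ be a strip of width $O(h)$ about the macro edges. The Bramble–Hilbert lemma and the standard strip estimate $\|\varphi\|_U\lesssim h^\beta\|\varphi\|_\alpha$ give
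$$\|\epsilon(u)-\tilde\epsilon(v)\|\lesssim h^{1+\alpha}\|u\|_{2+\alpha}+h|u|_{2,U}\lesssim h^{1+\beta}\|u\|_{2+\alpha}.$$
This estimate does not use boundary conditions. By density of $H^3$ in $H^2$, the left-hand side is $o(h)$ for $u\in H^2$.

For $\alpha>0$, take $\tau=I_{2h}\sigma$. Then $\|\sigma-\tau\|\lesssim h^{1+\alpha}\|\sigma\|_{1+\alpha}$. Moreover, $\tau n=(I_{2h}\sigma_g)n$ on $\Gamma_N$, so that
$$\|g-\tau n\|_{\Gamma_N}\lesssim h^{3/2}\|\sigma_g\|_2.\tag{A.1}$$

For $\alpha=0$, put $\sigma'=\sigma-\sigma_g$, which satisfies $\sigma'n=0$ on $\Gamma_N$. Let $\tau'$ be its Scott–Zhang interpolant on $\mathcal T_{2h}$, formed with edges in $\overline{\Gamma_N}$ for the nodes in $\overline{\Gamma_N}$. The error is $\lesssim h|\sigma'|_1$, and it is $o(h)$ by density.

At each point $x$ where two nonparallel edges of $\overline{\Gamma_N}$ meet, reset $\tau'(x)$ to zero. A constant tensor that annihilates both normals is zero. By a scaled Poincaré–Friedrichs inequality, this change has $L^2$-norm $\lesssim h|\sigma'|_{1,\Omega\cap B}$, where $B$ is a disk of radius $O(h)$ about $x$. This is again $o(h)$. Now $\tau'n=0$ on $\Gamma_N$, and $\tau=I_{2h}\sigma_g+\tau'$ satisfies (A.1) and all the required bounds. ∎
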